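\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}

\title{Randomly Projected Convex Clustering:\\ Averaging, Translation, and a Short Proof of Cluster Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short and self-contained proof of the recovery theorems of Wang, Yuan, Ma, Zeng, and Sun. These theorems state that weighted convex clustering still finds $K$ sufficiently separated clusters among $n$ points after a random projection to dimension $O(\epsilon^{-2}\log n)$, or to dimension $O(\epsilon^{-2}\log K)$ under a stronger separation condition. The original argument rests on a theorem of Sun, Toh, and Yuan, whose proof builds a dual certificate from the solution of an auxiliary problem. We only compare values of the objective function. Averaging over the clusters shows that each cluster is fused, and translating a cluster shows that different clusters stay apart. We obtain the same parameter intervals and success probabilities, without the assumption $n>K(K+1)$.
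\end{abstract}

\section{Introduction}

Convex clustering groups data by solving one strongly convex problem, so its output depends neither on an initialization nor on a guess of the number of clusters \citep{pelckmans,hocking,lindsten}. Its cost grows with the number of features, which makes it natural to reduce the dimension first.

For data $A=\{\ba_1,\dots,\ba_n\}\subseteq\R^d$, weights $w_{ij}=w_{ji}\ge0$, and a random matrix $\Pi\in\R^{m\times d}$, \citet{wang} introduced the randomly projected convex clustering model
\begin{equation}\tag{RPCCM}\label{model}
\min_{X=(\bx_1,\dots,\bx_n)\in\R^{m\times n}}\;
F(X):=\frac12\sum_{i=1}^n\|\bx_i-\Pi\ba_i\|^2+\gamma\sum_{i<j}w_{ij}\|\bx_i-\bx_j\|.
\end{equation}
Here $\gamma\ge0$, and $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix. The choice $\Pi=I_d$ gives ordinary convex clustering. They proved that, with high probability, \eqref{model} recovers the hidden clusters for $\gamma$ in an explicit interval. Their result has two forms, one with $m=O(\epsilon^{-2}\log n)$ and one with $m=O(\epsilon^{-2}\log K)$.

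On the optimization side, their proof applies \citet[Theorem 5]{sun} to the projected data. That theorem extends the uniform-weight result of \citet{panahi}, and its proof has several stages. One sets up a second clustering problem for the $K$ centroids, takes subgradients from its optimality system, extends them by an explicit formula to multipliers for all pairs of points, and checks both the norm constraints and the optimality system of the full problem. The same scheme is used for uniform weights by \citet{chiquet} and \citet{jiang}, and for the network lasso by \citet[Theorem 1]{yagishita}. On the probability side, \citet{wang} quote the Johnson--Lindenstrauss (JL) lemma \citep{jl} and a singular value estimate derived from \citet{vershynin}.

We replace the certificate by two comparisons of objective values, both of which have precedents. \citet{ma} compare a point with its groupwise average, using the pairing identity \eqref{eq:pairing} below, for concave penalties that are locally constant between groups. \citet[Theorem 2]{yagishita} use averaging to prove an exact penalty result. \citet{chi} prove fusion for tree-structured weights by perturbing the minimizer, and \citet{nguyen} translate a whole cluster under uniform weights. What we add is the treatment of general weights between clusters: one triangle inequality, applied to all edges between two clusters at once, produces exactly the threshold of \citet{sun}. We do not know of an earlier proof of that threshold without a certificate.

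Our contributions are the following.
\begin{enumerate}
\item We prove the deterministic recovery guarantee with no auxiliary problem, subdifferential, optimality system, or multiplier (Section~\ref{sec:det}). This is the main simplification.
\item We deduce both theorems of \citet[Section 3.2]{wang} in full, including the coarsening statements and the admissible ranges of $\epsilon$ (Section~\ref{sec:main}). The two probabilistic estimates involved are standard. We include their short proofs, so that no recovery theorem, JL lemma, or random matrix bound is assumed.
\end{enumerate}

Section~\ref{sec:prelim} fixes the setting and proves a concentration inequality. Section~\ref{sec:proof} proves the recovery guarantees, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

This section collects the notation, which follows \citet{wang}, and the basic fact about random projections.

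\subsection{Problem Settings}

The data set $A$ has a hidden partition $\mathcal V=\{V_1,\dots,V_K\}$ with $K\ge2$. Table~\ref{tab:notation} lists the associated quantities. The index $0$ refers to the whole data set.

\begin{table}[ht]
\centering
\caption{Notation. Here $1\le\alpha\ne\beta\le K$, and $l$ ranges over $\{1,\dots,K\}$.}\label{tab:notation}
\smallskip
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{c|c}
\hline
Notation & Definition\\ \hline
$I_\alpha$, \ $n_\alpha$, \ $\ba^{(\alpha)}$ & $\{i\mid \ba_i\in V_\alpha\}$, \ $|I_\alpha|$, \ $\frac1{n_\alpha}\sum_{i\in I_\alpha}\ba_i$\\ \hline
$w_i^{(\beta)}$, \ $w^{(\alpha,\beta)}$ & $\sum_{j\in I_\beta}w_{ij}$, \ $\sum_{i\in I_\alpha}w_i^{(\beta)}$\\ \hline
$\bar w^{(\alpha)}$ & $\frac1{n_\alpha}\sum_{l\ne\alpha}w^{(\alpha,l)}$\\ \hline
$\mu_{ij}^{(\alpha)}$ \ $(i,j\in I_\alpha)$ & $\sum_{l\ne\alpha}|w_i^{(l)}-w_j^{(l)}|$\\ \hline
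$I_0$, \ $n_0$, \ $\ba^{(0)}$, \ $\bar w^{(0)}$ & $\{1,\dots,n\}$, \ $n$, \ $\frac1n\sum_{i=1}^n\ba_i$, \ $0$\\ \hline
\end{tabular}
\end{table}

Two of the three standing assumptions of \citet{wang} are in force throughout. The third, $n>K(K+1)$, is not needed.

\begin{assumption}\label{ass:centroids}
No two of $\ba^{(0)},\ba^{(1)},\dots,\ba^{(K)}$ coincide.
\end{assumption}

\begin{assumption}\label{ass:weights}
For $1\le\alpha\le K$ and distinct $i,j\in I_\alpha$, we have $n_\alpha w_{ij}>\mu_{ij}^{(\alpha)}$.
\end{assumption}

\begin{definition}
Let $(\bx_1^*,\dots,\bx_n^*)$ be the unique minimizer of \eqref{model}, and put $\hat\phi_\gamma(\ba_i)=\bx_i^*$. The map $\hat\phi_\gamma$ \emph{perfectly recovers} $\mathcal V$ if it is constant on each $V_\alpha$ and the $K$ constants are distinct. It \emph{recovers a non-trivial coarsening} of $\mathcal V$ if it is constant on each $V_\alpha$ but not on $A$.
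\end{definition}

\subsection{Recovery Thresholds for the Convex Clustering Model}

The thresholds of \citet{sun}, computed from the unprojected data, are
\begin{gather*}
\gamma_{\min}:=\max_{1\le\alpha\le K}\ \max_{i<j\in I_\alpha}\frac{\|\ba_i-\ba_j\|}{n_\alpha w_{ij}-\mu_{ij}^{(\alpha)}},\qquad
\gamma_{\max}:=\min_{1\le\alpha<\beta\le K}\frac{\|\ba^{(\alpha)}-\ba^{(\beta)}\|}{\bar w^{(\alpha)}+\bar w^{(\beta)}},\\
\gamma_{\max2}:=\max_{1\le\alpha\le K}\frac{\|\ba^{(0)}-\ba^{(\alpha)}\|}{\bar w^{(\alpha)}},\qquad
r:=\frac{\gamma_{\max}}{\gamma_{\min}},\qquad r_2:=\frac{\gamma_{\max2}}{\gamma_{\min}}.
\end{gather*}
We write $i<j\in I_\alpha$ for pairs with both indices in $I_\alpha$. A positive number divided by zero is $+\infty$, and an empty maximum is zero. Fix an index $\alpha_*$ attaining $\gamma_{\max2}$, and let
\[
\mathcal P:=\{(\alpha,\beta)\mid 1\le\alpha<\beta\le K\}\cup\{(0,\alpha_*)\}.
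\]

\subsection{Subgaussian Matrices and the Random Projection}

A distribution on $\R^{m\times d}$ is an \emph{$(\epsilon,\delta)$-DJL (distributional JL) distribution} if
\[
\Prob\big[\,\big|\|\Pi z\|^2-1\big|>\epsilon\,\big]<\delta\qquad\text{for every unit vector }z\in\R^d.
\]
A random matrix is \emph{$\kappa$-subgaussian} if its entries are independent and each entry $\xi$ satisfies $\E\xi=0$, $\E\xi^2=1$, and $\E e^{\xi^2/\kappa^2}\le2$. Jensen's inequality then gives $\kappa>1$. The following lemma and its proof are classical; see \citet{matousek} and \citet[Chapter 2]{vershynin}.

\begin{lemma}\label{lem:conc}
Let $G$ be a $\kappa$-subgaussian matrix with $k$ rows, $z$ a unit vector, and $s>0$. Then
\[
\Prob\Big[\,\big|\|Gz\|^2-k\big|\ge16\kappa^2\max\{\sqrt{ks},s\}\Big]<2e^{-s}.
\]
In particular, for $\epsilon,\delta\in(0,1)$ and $k\ge256\kappa^4\epsilon^{-2}\log(2/\delta)$, the matrix $G/\sqrt k$ has an $(\epsilon,\delta)$-DJL distribution.
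\end{lemma}

\begin{proof}
Each entry satisfies $\E e^{\lambda\xi}\le e^{\kappa^2\lambda^2}$ for all real $\lambda$. For $\kappa|\lambda|\le1$, the inequality $e^x\le x+e^{x^2}$ and Jensen's inequality give the bound $2^{\kappa^2\lambda^2}$. For $\kappa|\lambda|>1$, the inequality $\lambda\xi\le\kappa^2\lambda^2/4+\xi^2/\kappa^2$ gives the bound $2e^{\kappa^2\lambda^2/4}$.

By independence, each coordinate $Z$ of $Gz$ also satisfies $\E e^{\lambda Z}\le e^{\kappa^2\lambda^2}$. With an independent standard normal variable $g$, we get
\[
\E e^{Z^2/(8\kappa^2)}=\E e^{gZ/(2\kappa)}\le\E e^{g^2/4}=\sqrt2 .
\]
Thus $Y:=(Z^2-1)/(8\kappa^2)$ has mean zero and $\E e^{|Y|}\le\sqrt2\,e^{1/8}<2$. Expanding the exponential gives $\E e^{\lambda Y}\le1+\lambda^2(\E e^{|Y|}-1)<e^{\lambda^2}$ for $0<|\lambda|\le1$.

The rows of $G$ yield independent variables $Y_1,\dots,Y_k$ of this kind. For $\tau=\max\{\sqrt{ks},s\}$ and $\lambda=s/\tau$, Markov's inequality gives $\Prob[|\sum_iY_i|\ge2\tau]<2e^{k\lambda^2-2\lambda\tau}\le2e^{-s}$. For the last assertion, take $s=\log(2/\delta)$.
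\end{proof}

\section{A Direct Analysis of the Randomly Projected Convex Clustering Model}\label{sec:proof}

We first treat a fixed matrix $\Pi$, and then let it be random. Write $\bb_i=\Pi\ba_i$. For $0\le\alpha\le K$, let $\bb^{(\alpha)}=\Pi\ba^{(\alpha)}$ and $\bx^{(\alpha)}$ denote the means of the $\bb_i$ and of the $\bx_i$ over $I_\alpha$.

\subsection{Averaging and Translating the Clusters}\label{sec:det}

The first lemma measures what is gained by collapsing every cluster to its mean.

\begin{lemma}[Averaging]\label{lem:avg}
For any $X\in\R^{m\times n}$, define $\bar X$ by $\bar\bx_i=\bx^{(\alpha)}$ for $i\in I_\alpha$, $1\le\alpha\le K$, and put $\bu_i=\bx_i-\bar\bx_i$. Then
\[
F(X)-F(\bar X)\ge\frac12\sum_{i=1}^n\|\bu_i\|^2+\sum_{\alpha=1}^K\frac1{n_\alpha}\sum_{i<j\in I_\alpha}
\Big[\gamma\big(n_\alpha w_{ij}-\mu_{ij}^{(\alpha)}\big)-\|\bb_i-\bb_j\|\Big]\|\bx_i-\bx_j\|.
\]
\end{lemma}

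\begin{proof}
For $i\in I_\alpha$ we have $\bu_i=\frac1{n_\alpha}\sum_{j\in I_\alpha}(\bx_i-\bx_j)$. Pairing $(i,j)$ with $(j,i)$ gives
\begin{equation}\label{eq:pairing}
\sum_{i\in I_\alpha}q_i\cdot\bu_i=\frac1{n_\alpha}\sum_{i<j\in I_\alpha}(q_i-q_j)\cdot(\bx_i-\bx_j)
\end{equation}
for scalars $q_i$, and also for vectors $q_i$ with the inner product. We split $F(X)-F(\bar X)$ into three parts.

\emph{The quadratic term.} The $\bu_i$ sum to zero on each cluster, so this term contributes $\frac12\sum_i\|\bu_i\|^2-\sum_i\bb_i\cdot\bu_i$. By \eqref{eq:pairing} with $q_i=\bb_i$,
\[
\sum_{i\in I_\alpha}\bb_i\cdot\bu_i\le\frac1{n_\alpha}\sum_{i<j\in I_\alpha}\|\bb_i-\bb_j\|\,\|\bx_i-\bx_j\|.
\]

\emph{Pairs within a cluster.} These contribute exactly $\gamma\sum_\alpha\sum_{i<j\in I_\alpha}w_{ij}\|\bx_i-\bx_j\|$.

\emph{Pairs between clusters.} For $\alpha\ne\beta$, put $\be_{\alpha\beta}=\sum_{i\in I_\alpha}w_i^{(\beta)}\bu_i$. The triangle inequality gives
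\begin{align*}
\sum_{i\in I_\alpha,\,j\in I_\beta}w_{ij}\|\bx_i-\bx_j\|
&\ge\Big\|\sum_{i\in I_\alpha,\,j\in I_\beta}w_{ij}\big(\bx^{(\alpha)}-\bx^{(\beta)}+\bu_i-\bu_j\big)\Big\|\\
&\ge w^{(\alpha,\beta)}\|\bx^{(\alpha)}-\bx^{(\beta)}\|-\|\be_{\alpha\beta}\|-\|\be_{\beta\alpha}\|.
\end{align*}
The first term of the last line is the value of the left side at $\bar X$. Hence these pairs contribute at least $-\gamma\sum_\alpha\sum_{\beta\ne\alpha}\|\be_{\alpha\beta}\|$. By \eqref{eq:pairing} with $q_i=w_i^{(\beta)}$,
\[
\sum_{\beta\ne\alpha}\|\be_{\alpha\beta}\|\le\frac1{n_\alpha}\sum_{i<j\in I_\alpha}\mu_{ij}^{(\alpha)}\|\bx_i-\bx_j\|.
\]
Adding the three parts proves the lemma.
\end{proof}

The second lemma bounds how far the penalty can move the mean of a cluster.

\begin{lemma}[Translation]\label{lem:trans}
If $X$ minimizes $F$, then $\|\bx^{(\alpha)}-\bb^{(\alpha)}\|\le\gamma\bar w^{(\alpha)}$ for $0\le\alpha\le K$.
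\end{lemma}

\begin{proof}
Let $\bh=\bb^{(\alpha)}-\bx^{(\alpha)}$ and $\theta\in(0,1)$, and add $\theta\bh$ to every $\bx_i$ with $i\in I_\alpha$. The quadratic term decreases by $n_\alpha(\theta-\theta^2/2)\|\bh\|^2$. In the penalty, only pairs with exactly one index in $I_\alpha$ change, so it increases by at most $\gamma n_\alpha\bar w^{(\alpha)}\theta\|\bh\|$. By minimality, $(1-\theta/2)\|\bh\|^2\le\gamma\bar w^{(\alpha)}\|\bh\|$. Let $\theta\to0$.
\end{proof}

\begin{proposition}\label{prop:det}
Let $\Pi\in\R^{m\times d}$ and $U,L>0$ satisfy
\begin{subequations}
\begin{align}
\|\Pi(\ba_i-\ba_j)\|&\le U\|\ba_i-\ba_j\|, && i<j\in I_\alpha,\ 1\le\alpha\le K,\label{eq:upper}\\
\|\Pi(\ba^{(\alpha)}-\ba^{(\beta)})\|&\ge L\|\ba^{(\alpha)}-\ba^{(\beta)}\|, && (\alpha,\beta)\in\mathcal P.\label{eq:lower}
\end{align}
\end{subequations}
Then $\hat\phi_\gamma$ perfectly recovers $\mathcal V$ for all $\gamma\in[U\gamma_{\min},L\gamma_{\max})$, and it recovers a non-trivial coarsening of $\mathcal V$ for all $\gamma\in[U\gamma_{\min},L\gamma_{\max2})$.
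\end{proposition}

\begin{proof}
Let $\gamma\ge U\gamma_{\min}$ and let $X$ minimize $F$. By \eqref{eq:upper} and Assumption~\ref{ass:weights}, every bracket in Lemma~\ref{lem:avg} is nonnegative. Since $F(X)\le F(\bar X)$, all $\bu_i$ vanish, so $\hat\phi_\gamma$ equals $\bx^{(\alpha)}$ on $V_\alpha$. By Lemma~\ref{lem:trans} and \eqref{eq:lower},
\[
\|\bx^{(\alpha)}-\bx^{(\beta)}\|\ge L\|\ba^{(\alpha)}-\ba^{(\beta)}\|-\gamma\big(\bar w^{(\alpha)}+\bar w^{(\beta)}\big),\qquad(\alpha,\beta)\in\mathcal P.
\]
If $\gamma<L\gamma_{\max}$, the right side is positive for all $1\le\alpha<\beta\le K$. If $\gamma<L\gamma_{\max2}$, it is positive for $(0,\alpha_*)$, so the $\bx_i$ are not all equal.
\end{proof}

\begin{remark}
For $\Pi=I_d$ and $U=L=1$, Proposition~\ref{prop:det} is the result that \citet{wang} quote from \citet{sun}. Lemma~\ref{lem:avg} can be read as the primal counterpart of the certificate in the latter paper. A certificate needs a candidate solution and its subgradients, which is why the centroid problem is introduced there. Lemma~\ref{lem:avg} holds at every $X$, so no candidate has to be produced.
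\end{remark}

\subsection{Cluster Recovery Guarantees under Random Projection}\label{sec:main}

It remains to choose $U$ and $L$, and we make the same choices as \citet{wang}. If $r$ or $r_2$ is infinite, the corresponding intervals below are nonempty for every $\epsilon\in(0,1)$, and the upper threshold for $\epsilon$ is read as its limit $1$.

\begin{theorem}[Embedding dimension $O(\epsilon^{-2}\log n)$]\label{thm:logn}
Let $p>2$ and $0<\epsilon<1$. Draw $\Pi$ from any $(\epsilon,2/n^p)$-DJL distribution on $\R^{m\times d}$ with $m=\lceil cp\epsilon^{-2}\log n\rceil$, where $c>0$ is a constant. (Lemma~\ref{lem:conc} provides one whenever $c\ge256\kappa^4$.) With probability greater than $1-1/n^{p-2}$, both of the following hold.
\begin{enumerate}
\item For all $\gamma\in[\sqrt{1+\epsilon}\,\gamma_{\min},\sqrt{1-\epsilon}\,\gamma_{\max})$, the map $\hat\phi_\gamma$ perfectly recovers $\mathcal V$.
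\item For all $\gamma\in[\sqrt{1+\epsilon}\,\gamma_{\min},\sqrt{1-\epsilon}\,\gamma_{\max2})$, it recovers a non-trivial coarsening of $\mathcal V$.
\end{enumerate}
Moreover, put
\[
\epsilon_{\min}=\sqrt{\frac{cp\log n}{d}},\qquad\epsilon_{\sup}=\frac{r^2-1}{r^2+1}.
\]
The first interval is nonempty whenever $\epsilon<\epsilon_{\sup}$. If $\epsilon_{\min}<1$ and $r>\sqrt{\frac{1+\epsilon_{\min}}{1-\epsilon_{\min}}}$, then $\epsilon_{\min}<\epsilon_{\sup}$. The same holds for the second interval with $r_2$ in place of $r$.
\end{theorem}

\begin{proof}
Take $U=\sqrt{1+\epsilon}$ and $L=\sqrt{1-\epsilon}$. Each inequality in \eqref{eq:upper} and \eqref{eq:lower} fails with probability less than $2/n^p$. At least $\binom K2$ pairs of points lie in different clusters, so the number of inequalities is
\[
\sum_{\alpha=1}^K\binom{n_\alpha}2+\binom K2+1\le\binom n2+1\le\frac{n^2}2 .
\]
The union bound and Proposition~\ref{prop:det} give statements 1 and 2. Finally, $\sqrt{1+\epsilon}<r\sqrt{1-\epsilon}$ is equivalent to $\epsilon<\epsilon_{\sup}$. Apply this at $\epsilon$ and at $\epsilon_{\min}$, and likewise with $r_2$.
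\end{proof}

To remove the dependence on $n$, one obtains all of \eqref{eq:upper} at once from a bound on $\|\Pi\|$. The bound is well known. Our proof is the usual one \citep[Theorem 4.6.1]{vershynin}, with one random test vector in place of a net, in the spirit of the smoothing argument of \citet{oliveira}.

\begin{lemma}\label{lem:norm}
Let $R\in\R^{m\times d}$ be $\kappa$-subgaussian, $\Pi=R/\sqrt m$, $t\ge0$, and $C\ge68\kappa^2$. With probability greater than $1-2e^{-t^2}$,
\[
\|\Pi\|\le\bar S(m,d,t):=\frac{\sqrt d+Ct}{\sqrt m}+C .
\]
\end{lemma}

\begin{proof}
Put $M=RR^\top-dI_m$, $s=t^2+2m$, and $\tau=16\kappa^2(\sqrt{ds}+s)$. Let $y$ be uniform in the unit ball of $\R^m$ and independent of $R$. Since $y^\top My=\|R^\top y\|^2-d\|y\|^2$, conditioning on $y$ and applying Lemma~\ref{lem:conc} to $R^\top$ gives $\Prob[|y^\top My|\ge\tau]\le2e^{-s}$.

Now condition on $R$, and let $v$ be a unit eigenvector of $M$ with eigenvalue $\pm\|M\|$. With probability $4^{-m}$, the point $y$ lies in the ball of radius $\frac14$ about $\frac34v$. Its component along $v$ is then at least $\frac12$ and its orthogonal component has norm at most $\frac14$, so $|y^\top My|\ge(\frac14-\frac1{16})\|M\|\ge\|M\|/6$. Therefore
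\[
\Prob[\|M\|\ge6\tau]\le4^m\cdot2e^{-s}<2e^{-t^2}.
\]
Outside this event, $\|R\|^2\le d+6\tau\le(\sqrt d+48\kappa^2\sqrt s)^2$, and $48\sqrt s\le68(t+\sqrt m)$.
\end{proof}

\begin{theorem}[Embedding dimension $O(\epsilon^{-2}\log K)$]\label{thm:logK}
Let $p>2$, $0<\epsilon<1$, $c\ge256\kappa^4$, and $m=\lceil cp\epsilon^{-2}\log K\rceil$. Let $\Pi$, $t$, and $C$ be as in Lemma~\ref{lem:norm}. With probability greater than $1-1/K^{p-2}-2e^{-t^2}$, both of the following hold.
\begin{enumerate}
\item For all $\gamma\in[\bar S(m,d,t)\gamma_{\min},\sqrt{1-\epsilon}\,\gamma_{\max})$, the map $\hat\phi_\gamma$ perfectly recovers $\mathcal V$.
\item For all $\gamma\in[\bar S(m,d,t)\gamma_{\min},\sqrt{1-\epsilon}\,\gamma_{\max2})$, it recovers a non-trivial coarsening of $\mathcal V$.
\end{enumerate}
Moreover, put
\begin{gather*}
C_0=\frac{\sqrt{cp\log K}}{\sqrt d+Ct},\qquad\tilde\epsilon_{\min}=\sqrt{\frac{cp\log K}{d}},\\
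\tilde\epsilon_{\sup}=rC_0\sqrt{\frac{r^2C_0^2}4+CC_0+1}-CC_0-\frac{r^2C_0^2}2 .
\end{gather*}
The first interval is nonempty whenever $\epsilon<\tilde\epsilon_{\sup}$. If $\tilde\epsilon_{\min}<1$ and $r>\frac{1+C+Ct/\sqrt d}{\sqrt{1-\tilde\epsilon_{\min}}}$, then $\tilde\epsilon_{\min}<\tilde\epsilon_{\sup}$. The same holds for the second interval with $r_2$ in place of $r$.
\end{theorem}

\begin{proof}
Take $U=\bar S(m,d,t)$ and $L=\sqrt{1-\epsilon}$. By Lemma~\ref{lem:norm}, condition \eqref{eq:upper} fails with probability less than $2e^{-t^2}$. By Lemma~\ref{lem:conc}, each of the $\binom K2+1\le K^2/2$ inequalities in \eqref{eq:lower} fails with probability less than $2/K^p$. Proposition~\ref{prop:det} now gives statements 1 and 2.

The choice of $m$ gives $U\le\epsilon/C_0+C$, so the first interval is nonempty if
\begin{equation}\label{eq:nonempty}
\epsilon/C_0+C<r\sqrt{1-\epsilon}.
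\end{equation}
In terms of $L$, this reads $L^2+rC_0L>1+CC_0$. That is, $L$ exceeds the positive root
\[
L_0=\sqrt{r^2C_0^2/4+CC_0+1}-rC_0/2 .
\]
Hence \eqref{eq:nonempty} is equivalent to $\epsilon<1-L_0^2=rC_0L_0-CC_0=\tilde\epsilon_{\sup}$. The hypothesis on $r$ is exactly \eqref{eq:nonempty} at $\epsilon=\tilde\epsilon_{\min}$. The same computation applies to $r_2$.
\end{proof}

\begin{remark}
We compare these statements with those of \citet{wang}.
\begin{enumerate}
\item Our $c$ is the constant inside their $O(\cdot)$, and our $C$ is their $C_\kappa^2$. Both are left unspecified there. The proof of Theorem~\ref{thm:logK} uses them only through the DJL property and the conclusion of Lemma~\ref{lem:norm}. It therefore applies unchanged to any smaller constants for which those two estimates hold.
\item Their theorems are stated for $\epsilon$ between the lower and upper thresholds. The lower threshold is the value at which the embedding dimension reaches $d$, and it plays no part in the recovery argument.
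\item The assumption $n>K(K+1)$ serves there to count the vectors in the union bound. Coarsening needs only the one extra pair $(0,\alpha_*)$, so our count holds for all $n\ge K\ge2$.
\end{enumerate}
\end{remark}

\section{Conclusion and Future Works}\label{sec:conclusion}

We derived the recovery guarantees of randomly projected convex clustering from two tests of minimality: averaging the clusters and translating one of them. The projection enters only through the factors $U$ and $L$ of Proposition~\ref{prop:det}, and the two embedding dimensions come from two choices of $U$.

Identity \eqref{eq:pairing} uses every pair in a cluster, which is why Assumption~\ref{ass:weights} requires all these pairs to have positive weight. For nearest-neighbor weights, one could instead route the differences $\bx_i-\bx_j$ along paths of the weight graph. It would be interesting to know whether the resulting thresholds explain the good behavior at very small $m$ reported by \citet{wang}.

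\end{document}
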